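# Every Graph Can Be Learned in Wasserstein Distance from Polylogarithmically Many Smooth Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport methods for graph learning identify a network with the law of its smooth signals, and then compare, average, or hedge around such laws in the 2-Wasserstein metric. They target the regime in which the number $n$ of signals is far below the number $N$ of nodes. In that regime the empirical distribution can be almost as far from the truth as the point mass at zero. We show that the law can nevertheless be learned for every weighted graph, with no assumption on sparsity, weights, or conditioning. Relative to the signal energy, the minimax squared Wasserstein risk has exact order $\sqrt{\log N/n}$ for Laplacian and totally positive Gaussian models when $\log^5N\le n\le N$. For heat diffusion models it has exact order $\min\{1,\sqrt{\log^3N/n}\}$ for all $n\le N$. A tuning-free convex program attains the latter rate in all three models. In contrast, the Laplacian-constrained maximum likelihood estimator is inconsistent even on trees and even when $n=N$. As an application, polylogarithmically many signals per source suffice for barycentric fusion of several networks.

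**Index Terms.** Graph signal processing, network topology inference, Wasserstein distance, minimax risk, total positivity.

## I. Introduction

Graph signal processing treats measurements on a network as a signal whose regularity is governed by the graph Laplacian [1]. The graph is often unknown and must be inferred from the signals. In the standard models, a smooth signal is a Gaussian vector whose covariance is the pseudoinverse of a Laplacian, the inverse of a generalized Laplacian, or a heat kernel [2]–[5]. In applications such as neuroimaging, the number $n$ of signals is much smaller than the number $N$ of nodes.

Most guarantees in this regime assume a sparse graph [6], [7]. The two results closest to ours do not. Soloff, Guntuboyina, and Jordan [8] treated generalized Laplacians with correlations bounded away from one, and Pavez [9] treated combinatorial Laplacians. Both showed that the maximum likelihood estimator (MLE) has per-node symmetrized Stein loss $O(\sqrt{\log N/n})$. Recent work has developed sparser and faster estimators [10], [11]. The Stein loss, however, gives every graph frequency the same weight $1/N$. The energy of a smooth signal may lie in a few low frequencies, and an estimator can get all of them wrong while its Stein loss tends to zero.

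The 2-Wasserstein distance weights each frequency by its energy. It has been used to compare graphs [12], to average them [13], and to make graph learning distributionally robust [14]. Building on [15], Peng, Xia, Zhong, and Shen [16] fuse several source networks through the Wasserstein barycenter of their signal laws and hedge over a ball around it. Their concentration theorem and their choice of radius start from the premise that each source is accurately estimated in Wasserstein distance. For the empirical distribution, this premise fails in general when $n\ll N$ (Section II-B).

This paper asks whether any estimator satisfies that premise, and at what rate. Its contributions are the following.

*(i) A convex estimator for all graphs.* Minimizing the usual smoothness objective under a constraint on the heat trace gives relative squared Wasserstein error $O(\sqrt{\log^3N/n})$ in all three signal models (Theorem III.1).

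*(ii) Exact minimax rates.* This rate is optimal for diffusion models. For the other two models the optimal rate is $\sqrt{\log N/n}$ once $n\ge\log^5N$ (Theorem IV.1). The upper bound rests on a deterministic multiscale stability theorem (Theorem III.2).

*(iii) Failure of maximum likelihood.* For all large $n$ and all $N\ge n$, there is a tree on which the Laplacian-constrained MLE loses a constant fraction of the signal energy (Theorem IV.2).

*(iv) Multi-source guarantees.* The new source estimates give barycenter and ambiguity-set guarantees whose sampling term is computable and polylogarithmic in $N$ (Corollary IV.1).

Several ingredients have precedents. The use of sign constraints as the only regularizer comes from [8], [9], and our lower bound follows the sparse-perturbation strategy of [8]. The convex program is a sign-constrained version of the von Neumann estimator of Zwiernik [17], and is analogous to maximum entropy learning of quantum Gibbs states [18]. The finite-sample theory in [17] needs $n$ to exceed the dimension of the model, which here is of order $N^2$. Selecting a candidate that passes a family of tests is the minimum distance principle [19].

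Section II sets up the models and the loss. Section III constructs the two estimators. Section IV gives the minimax rates, the result on the MLE, and the multi-source guarantees. Section V concludes, and the longer proofs are in the appendices.

## II. Signal Models and Problem Formulation

This section defines the three models, explains what the baseline estimators achieve, and records two lemmas.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$, $J=\mathbf 1\mathbf 1^T/N$, and $P=I-J$. The operator norm is $\|A\|$. The letters $c,C$ denote positive absolute constants. Throughout, $N\ge3$ and $2\le n\le N$.

### A. Graph Signal Models

Let $\mathcal M$ be the cone of *generalized Laplacians*, that is, positive semidefinite $N\times N$ matrices with nonpositive off-diagonal entries. Let $\mathcal L=\{L\in\mathcal M:L\mathbf 1=0\}$ be the cone of combinatorial Laplacians. We observe independent signals $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ and form $S=\frac1n\sum_ix_ix_i^T$. The covariance belongs to one of the classes

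$$
\begin{aligned}
\mathcal G_N&=\{L^\dagger: L\in\mathcal L,\ \operatorname{rank}L=N-1\},\\
\mathcal A_N&=\{L^{-1}:L\in\mathcal M,\ L\succ0\},\\
\mathcal D_N&=\{\gamma e^{-K}:K\in\mathcal M,\ \gamma>0\}.
\end{aligned}
$$

The class $\mathcal G_N$ is the smooth signal model of [2], [16] on an arbitrary connected weighted graph, also known as the Gaussian free field. The class $\mathcal A_N$ consists of all nondegenerate totally positive Gaussians. The diffusion class $\mathcal D_N$ contains all heat kernels. By Lemma II.1(iii) below, it also contains $(I+\alpha L)^{-\nu}$ for all $L\in\mathcal M$ and $\alpha,\nu>0$, and hence it contains $\mathcal A_N$.

### B. Wasserstein Risk and Baseline Estimators

Let $W_2$ be the 2-Wasserstein distance for the Euclidean norm. A covariance matrix appearing as an argument of $W_2$ stands for the corresponding centered Gaussian law. The classes above are cones, so we normalize the error by the signal energy and define

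$$
\mathfrak R_n(\mathcal C)=\inf_{\hat{\mathbb P}}\ \sup_{\Sigma\in\mathcal C}\ \frac{\mathbb E\,W_2^2(\hat{\mathbb P},\Sigma)}{\operatorname{tr}\Sigma}.
$$

The infimum is over all distribution-valued estimators. The point mass at zero has risk $1$.

Our upper bounds hold for the distance $H(\Sigma,\Sigma')=\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F$. Driving both signals by the same white noise shows that $W_2\le H$.

Suppose that $\Sigma$ and $\Sigma'$ have the same range, with eigenpairs $(\sigma_i,u_i)$ and $(\sigma'_j,u'_j)$ on it. As in [20], define the overlaps $p_{ij}=(u_i^Tu'_j)^2$. The matrix $(p_{ij})$ is doubly stochastic. For functions $g,h$ applied on the common range,

$$
\operatorname{tr}\big(g(\Sigma)h(\Sigma')\big)=\sum_{i,j}p_{ij}\,g(\sigma_i)h(\sigma'_j).\tag{1}
$$

In particular,

$$
H^2(\Sigma,\Sigma')=\sum_{i,j}p_{ij}\Big(\sqrt{\sigma_i}-\sqrt{\sigma'_j}\Big)^2.\tag{2}
$$

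The empirical distribution and $\mathcal N(0,S)$ are both supported on the span of the signals. For the complete graph with $\Sigma=P$, every law supported on an $n$-dimensional subspace has relative squared error at least $1-n/(N-1)$.

The other baseline is the MLE

$$
\hat L_{\rm ML}=\arg\min\big\{\langle S,L\rangle-\log\det(L+J):L\in\mathcal L\big\}.\tag{3}
$$

The unnormalized symmetrized Stein loss is proportional to $\sum p_{ij}(\sigma_i-\sigma'_j)^2/(\sigma_i\sigma'_j)$. Hence [9] and (2) bound the relative squared error of (3) by

$$
C\,\frac{N\|\Sigma\|}{\operatorname{tr}\Sigma}\sqrt{\frac{\log N}{n}}.
$$

The first factor is of order $N$ already for a path.

### C. Generalized Laplacians and Uniform Deviations

The first lemma collects classical facts; part (i) is from [21]. Let $\mathcal B_0$ be the set of vectors with at most two nonzero entries.

**Lemma II.1.** *Let $L\in\mathcal M$ and $t>0$.*

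*(i) $L$ is a finite sum of matrices $yy^T$ with $y\in\mathcal B_0$.*

*(ii) The low-pass filter $F_t=t(L+tI)^{-1}$ has nonnegative entries and satisfies $0\preceq F_t\preceq I$. Hence $I-F_t\in\mathcal M$.*

*(iii) $\log(I+tL)\in\mathcal M$.*

*Proof.* For (i) we may assume that $L$ is irreducible. The Perron–Frobenius theorem gives an entrywise positive $\varphi$ with $L\varphi=\mu\varphi$ and $\mu\ge0$. Comparing entries,

$$
L=\mu I+\sum_{u<v}|L_{uv}|\varphi_u\varphi_v\Big(\frac{e_u}{\varphi_u}-\frac{e_v}{\varphi_v}\Big)\Big(\frac{e_u}{\varphi_u}-\frac{e_v}{\varphi_v}\Big)^T .
$$

For (ii), take $s>\|L\|$. Every term of $(L+tI)^{-1}=\sum_{k\ge0}(s+t)^{-k-1}(sI-L)^k$ has nonnegative entries. Part (iii) follows from (ii) and the identity $\log(I+tL)=\int_{1/t}^\infty(I-F_s)\,ds/s$. $\square$

For a confidence parameter $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0\ge1$, put

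$$
\epsilon=C_0\sqrt{\log(N/\delta)/n}.\tag{4}
$$

Since $n\le N$, we have $\epsilon\ge1/N$.

**Lemma II.2.** *Let $\mathcal B$ be a fixed union of at most $N^6$ subspaces of $\mathbb R^N$, each of dimension at most two. With probability at least $1-\delta$,*

$$
\big|\|a\|_S-\|a\|_\Sigma\big|\le\epsilon\sum_i\|b_i\|_\Sigma\quad\text{for every finite sum } a=\sum_ib_i,\ b_i\in\mathcal B.\tag{5}
$$

*Proof.* We have $\sqrt n\|a\|_S=\|G\Sigma^{1/2}a\|_2$ for a standard Gaussian $n\times N$ matrix $G$. By [22, Theorem 1.4], for any subset $\mathcal Y$ of the unit ball with Gaussian width $w(\mathcal Y)$,

$$
\sup_{y\in\mathcal Y}\big|\|Gy\|_2-\sqrt n\|y\|_2\big|\le C\big(w(\mathcal Y)+u\big)
$$

with probability at least $1-e^{-u^2}$. Let $\mathcal Y$ be the convex hull of $\{\Sigma^{1/2}b:b\in\mathcal B,\ \|b\|_\Sigma\le1\}$. It is the convex hull of at most $N^6$ unit discs, so $w(\mathcal Y)\le C\sqrt{\log N}$. Take $u^2=\log(1/\delta)$ and rescale. $\square$

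If (5) holds with $\mathcal B\supseteq\mathcal B_0$ and $\epsilon\le1$, then Lemma II.1(i) gives

$$
(1-\epsilon)^2\langle\Sigma,A\rangle\le\langle S,A\rangle\le(1+\epsilon)^2\langle\Sigma,A\rangle\tag{6}
$$

for all $A\in\mathcal M$.

## III. Graph Learning in Wasserstein Distance

By (6), about $\log N$ signals determine the smoothness of the law with respect to every graph at once. The task is to convert this information into a Wasserstein bound. Section III-A does so with a convex program. Section III-B also uses filtered signals and removes a factor $\log N$.

### A. A Convex Estimator

Let $(\mathcal K,\Pi)=(\mathcal L,P)$ for the model $\mathcal G_N$, and $(\mathcal K,\Pi)=(\mathcal M,I)$ for the models $\mathcal D_N$ and $\mathcal A_N$. Define

$$
\hat K\in\arg\min\Big\{\langle S,K\rangle: K\in\mathcal K,\ \operatorname{tr}(\Pi e^{-K})\le\tfrac1N\Big\},\qquad
\hat\Sigma=N\operatorname{tr}(S)\,\Pi e^{-\hat K}.\tag{7}
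$$

The objective is the usual smoothness term, and the heat trace takes the place of the log-determinant in (3). The program is convex because $K\mapsto\operatorname{tr}e^{-K}$ is convex.

Almost surely there is $\mu>0$ with $\langle S,K\rangle\ge\mu\operatorname{tr}K$ on $\mathcal K$. For $\mathcal L$, take $\mu=\frac12\min_{u\ne v}\|e_u-e_v\|_S^2$. For $\mathcal M$, take the least eigenvalue among the $2\times2$ principal submatrices of $S$. A minimizer therefore exists.

**Theorem III.1.** *Let $\Sigma\in\mathcal G_N\cup\mathcal D_N$ and $1/N\le\epsilon\le1/4$. If (6) holds for all $A\in\mathcal K$, then*

$$
W_2^2(\hat\Sigma,\Sigma)\le H^2(\hat\Sigma,\Sigma)\le41\,\epsilon\log N\cdot\operatorname{tr}\Sigma .
$$

*In particular, if the value (4) is at most $1/4$, the bound holds for it with probability at least $1-\delta$.*

*Proof.* Put $V=\operatorname{tr}\Sigma$ and $\rho=\Sigma/V$. Let $\rho_i$ be the nonzero eigenvalues of $\rho$, and let $\eta=-\sum_i\rho_i\log\rho_i\le\log N$.

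We first find a feasible point. If $\Sigma\in\mathcal D_N$, then $K^\star=-\log(\rho/N)$ lies in $\mathcal M$ and has $\operatorname{tr}e^{-K^\star}=1/N$. If $\Sigma=L^\dagger\in\mathcal G_N$, then $K^\star=\log(I+NVL)$ lies in $\mathcal L$ by Lemma II.1(iii), and $\operatorname{tr}(Pe^{-K^\star})=\sum_i\rho_i/(\rho_i+N)\le1/N$. In both cases

$$
\langle\rho,K^\star\rangle\le\eta+\log N+1/N .
$$

Optimality of $\hat K$ and two applications of (6) give

$$
\langle\rho,\hat K\rangle\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\langle\rho,K^\star\rangle\le(1+8\epsilon)\langle\rho,K^\star\rangle .
$$

The matrix $\hat\rho=N\Pi e^{-\hat K}$ has the same range as $\rho$ and has trace at most one. Let $\hat\rho_j$ be its nonzero eigenvalues. By (1), (2), and the inequality $\log x\ge2(1-x^{-1/2})$,

$$
\begin{aligned}
H^2(\rho,\hat\rho)&\le2-2\sum_{i,j}p_{ij}\sqrt{\rho_i\hat\rho_j}\le\sum_{i,j}p_{ij}\rho_i\log\frac{\rho_i}{\hat\rho_j}\\
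&=\langle\rho,\hat K\rangle-\eta-\log N\le\frac1N+8\epsilon\Big(2\log N+\frac1N\Big)\le20\,\epsilon\log N .
\end{aligned}
$$

Finally, (6) with $A=\Pi$ gives $|\sqrt{\operatorname{tr}S}-\sqrt V|\le\epsilon\sqrt V$. Hence $H(\hat\Sigma,\Sigma)\le\sqrt V(\sqrt{20\epsilon\log N}+\epsilon)$, and squaring proves the claim. $\square$

**Remark III.1.** Up to the constant, the proof applies to any feasible point whose objective is within a factor $1+\epsilon$ of optimal. One eigendecomposition evaluates the constraint and its gradient. The ellipsoid method therefore finds such a point in time polynomial in $N$ and $\log(\operatorname{tr}S/\mu)$.

**Remark III.2.** The first assertion of Theorem III.1 is deterministic. Suppose that all effective resistances of two connected graphs $L,L'$ agree within factors $(1\pm\epsilon)^2$. Apply the theorem with $S=L'^\dagger$ to both graphs. The triangle inequality gives $H^2(L^\dagger,L'^\dagger)\le C\epsilon\log N\cdot\operatorname{tr}L^\dagger$. This is a stability estimate, free of condition numbers, for reconstruction from noisy resistances [23].

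### B. A Rate-Optimal Estimator

The factor $\log N$ in Theorem III.1 reflects the number of frequency scales. For the models $\mathcal G_N$ and $\mathcal A_N$ we can avoid paying for each scale. Every candidate graph is required to explain the data after they have passed through its own low-pass filters.

**Definition III.1.** Let $\Sigma=L^\dagger$ belong to $\mathcal G_N$ or $\mathcal A_N$, and let $F_t=t(L+tI)^{-1}$. We call $L$ *$\epsilon$-compatible* with $S$ if (5) holds for

$$
\mathcal B=\mathcal B_0\cup\bigcup\big\{F_t\mathcal B_0:\ t\in2^{\mathbb Z},\ \tfrac13\le t\operatorname{tr}\Sigma\le2N^2\big\}.
$$

**Theorem III.2.** *There are absolute constants $c_0\in(0,1/4]$ and $C$ with the following property. Let $1/N\le\epsilon\le c_0/\log N$. Let $L^\dagger$ and $L'^\dagger$ both lie in $\mathcal G_N$ or both lie in $\mathcal A_N$. If $L$ and $L'$ are $\epsilon$-compatible with the same matrix $S\succeq0$, then*

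$$
H^2(L^\dagger,L'^\dagger)\le C\big(\epsilon+\epsilon^2\log^2N\big)\operatorname{tr}L^\dagger .
$$

[See Appendix A for the proof.]

With $\epsilon$ as in (4), the true graph is compatible with probability at least $1-\delta$, by Lemma II.2. Our second estimator returns $L^\dagger$ for any compatible $L$ in the model, and returns zero if there is none. Compatibility is a Borel relation, so the choice can be made universally measurable. We do not know how to carry out this search in polynomial time.

**Remark III.3.** A bound on $H$ transfers to graph filtering. By (1), every Lipschitz function $\psi$ satisfies $\|\psi(\hat\Sigma^{1/2})-\psi(\Sigma^{1/2})\|_F\le\operatorname{Lip}(\psi)\,H(\hat\Sigma,\Sigma)$. Suppose also that a new signal is observed in white noise of variance $\tau$. The Wiener filter built from $\hat\Sigma$ exceeds the mean squared error of the oracle filter by

$$
\sum_{i,j}p_{ij}\frac{\tau^2(\sigma_i-\hat\sigma_j)^2}{(\sigma_i+\tau)(\hat\sigma_j+\tau)^2}\le\sum_{i,j}p_{ij}\frac{(\sigma_i-\hat\sigma_j)^2}{\sigma_i+\hat\sigma_j}\le2H^2(\hat\Sigma,\Sigma),
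$$

simultaneously for all $\tau>0$.

## IV. Theoretical Analysis

We now show that these rates cannot be improved and that maximum likelihood does not attain them. We then return to the multi-source problem.

### A. Minimax Rates

**Theorem IV.1.** *There is an absolute constant $N_0$ such that the following hold for $N\ge N_0$ and $2\le n\le N$.*

*(i) For the diffusion model,*

$$
\mathfrak R_n(\mathcal D_N)\asymp\min\Big\{1,\sqrt{\log^3N/n}\Big\}.
$$

*(ii) For $\mathcal C=\mathcal G_N$ and for $\mathcal C=\mathcal A_N$,*

$$
c\min\Big\{1,\sqrt{\frac{\log N}n}\Big\}\le\mathfrak R_n(\mathcal C)\le C\Big(\sqrt{\frac{\log N}n}+\frac{\log^3N}n\Big).
$$

*In particular, $\mathfrak R_n(\mathcal C)\asymp\sqrt{\log N/n}$ when $\log^5N\le n\le N$.*

*Proof.* The lower bounds are proved in Appendix B. For the upper bounds, take $\delta=1/N$ and use Theorem III.1 for (i) and Theorem III.2 for (ii). If $\epsilon$ is too large for the relevant theorem, the claimed rate is bounded below by a constant, and the zero estimator suffices.

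It remains to treat the exceptional event. Both estimators satisfy $\operatorname{tr}\hat\Sigma\le2\operatorname{tr}S$, so $W_2^2(\hat\Sigma,\Sigma)\le\operatorname{tr}\Sigma+2\operatorname{tr}S$. Also $\mathbb E(\operatorname{tr}S)^2\le3(\operatorname{tr}\Sigma)^2$. By Cauchy–Schwarz, this event adds at most $C/\sqrt N\le C/\sqrt n$ to the risk. $\square$

**Remark IV.1.** The lower bound in (i) uses only heat kernels of regular multigraphs. Learning a heat diffusion to a small fixed relative accuracy therefore takes $\Theta(\log^3N)$ signals.

### B. Inconsistency of Maximum Likelihood

**Theorem IV.2.** *There are absolute constants $c>0$ and $n_0$ such that, whenever $n_0\le n\le N$, some weighted tree on $N$ nodes with Laplacian $L$ satisfies*

$$
W_2^2\big(\hat L_{\rm ML}^\dagger,L^\dagger\big)\ge c\operatorname{tr}L^\dagger
$$

*with probability at least $3/4$.*

[See Appendix C for the proof.]

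**Remark IV.2.** The MLE fits chance correlations with many weak edges. These edges barely affect the Stein loss, but together they bypass a bottleneck that carries a constant share of the energy. At a small fixed accuracy, the MLE thus needs more than $N$ signals in the worst case, while (7) needs $O(\log^3N)$. The theorem concerns the unpenalized estimator (3), and we have not optimized $c$.

### C. Multi-Source Barycenters and Ambiguity Radii

Consider $M$ sources $\Sigma_m\in\mathcal G_N\cup\mathcal D_N$, with sample covariances $S_m$ based on $n_m\le N$ signals, and positive weights $\lambda_m$ summing to one. Put

$$
\Phi(\mathbb Q)=\Big(\sum_m\lambda_mW_2^2(\mathbb Q,\Sigma_m)\Big)^{1/2},\qquad\Phi^\star=\min_{\mathbb Q}\Phi(\mathbb Q).
$$

The minimizers are the Wasserstein barycenters [24], and $\Phi^\star$ is the heterogeneity parameter of [16]. Let $\hat b$ be a barycenter of the estimates $\hat\Sigma_m$ given by (7). Define

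$$
\epsilon_m=C_0\sqrt{\log(NM/\delta)/n_m},\qquad r^2=82\log N\sum_m\lambda_m\epsilon_m\operatorname{tr}S_m .
$$

**Corollary IV.1.** *Suppose that $\epsilon_m\le1/4$ for all $m$. With probability at least $1-\delta$, the following hold.*

*(i) $\Phi(\hat b)\le\Phi^\star+2r$.*

*(ii) For every $\omega\ge0$, the ball of radius $2(\omega+r)$ around $\hat b$ contains every target law $\mathbb Q$ with $\Phi(\mathbb Q)\le\omega$.*

*(iii) If $\Sigma_m\preceq\kappa\Sigma_{m'}$ for all $m,m'$, then the true barycenter $b$ satisfies $W_2^2(\hat b,b)\le4\sqrt\kappa\,r(\Phi^\star+r)$.*

*Proof.* Apply Theorem III.1 at level $\delta/M$ to each source. On the resulting event $\operatorname{tr}\Sigma_m\le2\operatorname{tr}S_m$, so $\sum_m\lambda_mW_2^2(\hat\Sigma_m,\Sigma_m)\le r^2$. The functional $\hat\Phi$ built from the estimates therefore satisfies $|\hat\Phi-\Phi|\le r$, which gives (i). For (ii), the triangle inequality gives $W_2(\mathbb Q,\hat b)\le\hat\Phi(\mathbb Q)+\hat\Phi(\hat b)\le2\hat\Phi(\mathbb Q)$, as in [15].

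For (iii) we use the variance inequality argument of [25]. Work on the common range of the sources, which also supports $\hat b$. By [24, Theorem 6.1], $b=\mathcal N(0,\bar\Sigma)$ with $\bar\Sigma\succ0$, and the optimal maps

$$
T_m=\bar\Sigma^{-1/2}(\bar\Sigma^{1/2}\Sigma_m\bar\Sigma^{1/2})^{1/2}\bar\Sigma^{-1/2}
$$

satisfy $\sum_m\lambda_mT_m=I$. The square root is operator monotone, so $T_{m'}\preceq\sqrt\kappa\,T_m$. Averaging over $m'$ gives $T_m\succeq\kappa^{-1/2}I$. Now use the identity

$$
\|x-y\|_2^2=x^T(I-T_m)x+y^T(I-T_m^{-1})y+\|x-T_m^{-1}y\|_{T_m}^2 .
$$

Integrate it against an optimal coupling of $\hat b$ and $\mathcal N(0,\Sigma_m)$, and average over $m$. The first terms cancel. The second terms average to $\Phi^{\star2}$, as the same identity shows for $x\sim b$ and $y=T_mx$. Since $T_m^{-1}y\sim b$, we obtain $\Phi^2(\hat b)\ge\Phi^{\star2}+\kappa^{-1/2}W_2^2(\hat b,b)$. Combine this with (i). $\square$

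The parameter $\kappa$ compares the sources with one another. Each source may be arbitrarily ill-conditioned.

## V. Conclusion

Nonnegativity of the edge weights is by itself enough to learn the law of a smooth graph signal in Wasserstein distance from polylogarithmically many observations. We determined the minimax rates for the three standard signal models. One convex program is optimal for diffusion models and within a factor $\log N$ of optimal for the other two. The empirical distribution and the MLE both need at least linearly many signals in the worst case. These guarantees concern the signal law and the filters it determines; they do not assert recovery of individual edges.

### Future Directions

Two questions remain open. First, for $\mathcal G_N$ and $\mathcal A_N$ our bounds do not match when $n\ll\log^5N$. We expect that the term $\log^3N/n$ can be removed. Second, the program (7) returns a graph together with a heat filter, and $\hat\Sigma^\dagger$ need not be a Laplacian. The second estimator does return a Laplacian precision matrix, but it is not known to be efficient. A polynomial-time estimator that returns a member of $\mathcal G_N$, or that attains the rate $\sqrt{\log N/n}$, would be of interest.

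## Appendix A. Proof of Theorem III.2

Write $\Sigma=L^\dagger$, $\Sigma'=L'^\dagger$, and $V=\max\{\operatorname{tr}\Sigma,\operatorname{tr}\Sigma'\}$. By (6) with $A=I$, the ratio of the two traces is less than $3$. Let $t_*$ be the power of two in $[N^2/V,\,2N^2/V)$, and let $\mathcal T$ be the set of powers of two in $[1/V,t_*]$. Every $t\in\mathcal T$ occurs in Definition III.1 for both graphs, and $\ell:=|\mathcal T|\le C\log N$.

Let $F_t$ and $F'_t$ be the filters of $L$ and $L'$, and put $D_t=F_t-F'_t$. On the common range of the covariances, $F_t=f_t(\Sigma)$ and $F'_t=f_t(\Sigma')$, where $f_t(\sigma)=t\sigma/(1+t\sigma)$. In the model $\mathcal G_N$ both filters fix $\mathbf 1$. Note that

$$
f_t(\sigma)-f_t(\sigma')=\frac{t(\sigma-\sigma')}{(1+t\sigma)(1+t\sigma')}.\tag{8}
$$

Define

$$
\Delta=\sum_{i,j}p_{ij}\frac{(\sigma_i-\sigma'_j)^2}{\max\{\sigma_i,\sigma'_j\}},\qquad T=D_{t_*}+\sum_{t\in\mathcal T}F_tD_tF'_t .
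$$

By (2), $H^2(\Sigma,\Sigma')\le\Delta$. We show that the test matrix $T$ separates $\Sigma$ from $\Sigma'$ by order $\Delta$, and that it barely separates either of them from $S$.

*Step 1 (separation).* By (1), $\langle\Sigma-\Sigma',T\rangle=\sum_{i,j}p_{ij}\phi(\sigma_i,\sigma'_j)$, where

$$
\phi(\sigma,\sigma')=(\sigma-\sigma')\Big[f_{t_*}(\sigma)-f_{t_*}(\sigma')+\sum_{t\in\mathcal T}f_t(\sigma)f_t(\sigma')\big(f_t(\sigma)-f_t(\sigma')\big)\Big].
$$

This function is symmetric, and each scale contributes a nonnegative amount to it. Let $0<\sigma'\le\sigma\le V$. There are three cases.

- If $t_*\sigma'\ge1$, some $t\in\mathcal T$ satisfies $1\le t\sigma'<2$. For this $t$ we have $f_t(\sigma)f_t(\sigma')\ge1/4$, and (8) is at least $(\sigma-\sigma')/(6\sigma)$. Thus $\phi\ge(\sigma-\sigma')^2/(24\sigma)$.
- If $t_*\sigma'<1\le t_*\sigma$, then (8) at $t=t_*$ gives $\phi\ge(\sigma-\sigma')^2/(4\sigma)$.
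- If $t_*\sigma<1$, then $(\sigma-\sigma')^2/\sigma\le V/N^2$.

Since $\sum_{i,j}p_{ij}\le N$, it follows that

$$
\Delta\le24\langle\Sigma-\Sigma',T\rangle+V/N.\tag{9}
$$

We now put $E=S-\Sigma$ and bound $\langle E,T\rangle$ using the decomposition

$$
F_tD_tF'_t=F_tD_tF_t-F_tD_t^2 .
$$

*Step 2 (terms linear in $D_t$).* We have $D_t=(I-F'_t)-(I-F_t)$, a difference of two matrices in $\mathcal M$. Hence (6) gives $|\langle E,D_{t_*}\rangle|\le6\epsilon V$.

For $A\in\mathcal M$, Lemma II.1(i) writes $F_tAF_t$ as a sum of matrices $bb^T$ with $b\in F_t\mathcal B_0$. Compatibility of $L$ therefore gives

$$
|\langle E,F_tAF_t\rangle|\le3\epsilon\langle\Sigma,F_tAF_t\rangle.\tag{10}
$$

Put $v_t=\langle\Sigma,F_t(I-F_t)F_t\rangle=\sum_i\sigma_if_t(\sigma_i)^2(1-f_t(\sigma_i))$. We have $f_t(\sigma)^2(1-f_t(\sigma))\le\min\{(t\sigma)^2,(t\sigma)^{-1}\}$. Summing over powers of two gives

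$$
\sum_{t\in\mathcal T}v_t\le4V .
$$

This is where the factor $\log N$ is saved. Next,

$$
\langle\Sigma,F_t(I-F'_t)F_t\rangle=\sum_{i,j}p_{ij}\sigma_if_t(\sigma_i)^2\big(1-f_t(\sigma'_j)\big)\le2v_t+4\Delta .
$$

Indeed, if $\sigma'_j\ge\sigma_i/2$, then $1-f_t(\sigma'_j)\le2(1-f_t(\sigma_i))$. Otherwise $\sigma_i\le4(\sigma_i-\sigma'_j)^2/\sigma_i$. Applying (10) to $I-F_t$ and to $I-F'_t$ yields

$$
\sum_{t\in\mathcal T}|\langle E,F_tD_tF_t\rangle|\le36\epsilon V+12\epsilon\ell\Delta.\tag{11}
$$

*Step 3 (terms quadratic in $D_t$).* Fix $t$ and drop it from the notation. For each node $v$, let $a_v=De_v$ and $b_v=FDe_v$. Then $\langle E,FD^2\rangle=\sum_va_v^TEb_v$. Put

$$
\gamma_v=\sum_u|D_{uv}|\big(\|e_u\|_\Sigma+\|Fe_u\|_\Sigma\big).
$$

We have $|D_{uv}|\le(F+F')_{uv}$, $\|F+F'\|\le2$, and $F\Sigma F\preceq\Sigma$. Hence $\|\gamma\|_2\le4\sqrt V$.

Apply (5) to $y=a_v\pm b_v=\sum_uD_{uv}e_u\pm\sum_uD_{uv}Fe_u$. It gives $|y^TEy|\le\epsilon\gamma_v(2\|y\|_\Sigma+\epsilon\gamma_v)$. By polarization,

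$$
|a_v^TEb_v|\le\epsilon\gamma_v\big(\|a_v\|_\Sigma+\|b_v\|_\Sigma\big)+\tfrac12\epsilon^2\gamma_v^2 .
$$

By (8), $|f_t(\sigma)-f_t(\sigma')|\le|\sigma-\sigma'|/\max\{\sigma,\sigma'\}$. Therefore

$$
\sum_v\|b_v\|_\Sigma^2\le\sum_v\|a_v\|_\Sigma^2=\sum_{i,j}p_{ij}\sigma_i\big(f_t(\sigma_i)-f_t(\sigma'_j)\big)^2\le\Delta .
$$

Cauchy–Schwarz now gives

$$
|\langle E,F_tD_t^2\rangle|\le8\epsilon\sqrt{V\Delta}+8\epsilon^2V.\tag{12}
$$

*Step 4 (conclusion).* Exchanging $L$ and $L'$ replaces $T$ by $-T^T$ and leaves $V$, $\mathcal T$, and $\Delta$ unchanged. So the bound on $|\langle S-\Sigma,T\rangle|$ from Steps 2 and 3 also holds for $|\langle S-\Sigma',T\rangle|$. Substituting both into (9) and using (11) and (12),

$$
\Delta\le48\Big(42\epsilon V+12\epsilon\ell\Delta+8\epsilon\ell\sqrt{V\Delta}+8\epsilon^2\ell V\Big)+V/N .
$$

Choose $c_0$ so small that $576\epsilon\ell\le1/4$. Since $384\epsilon\ell\sqrt{V\Delta}\le\Delta/4+C\epsilon^2\ell^2V$ and $1/N\le\epsilon$, we obtain $\Delta\le C(\epsilon+\epsilon^2\ell^2)V$. Finally, $V\le3\operatorname{tr}\Sigma$. $\square$

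## Appendix B. Proof of the Lower Bounds in Theorem IV.1

The minimax risk is nonincreasing in $n$. We may therefore assume that $n\ge\log N$ for $\mathcal G_N$ and $\mathcal A_N$, and that $n\ge\log^3N$ for $\mathcal D_N$. For a small absolute constant $c_1$, put

$$
\theta=c_1\sqrt{\frac{\log N}n},\qquad
d=\begin{cases}\lfloor1/(2\theta)\rfloor&\text{for }\mathcal G_N\text{ and }\mathcal A_N,\\ \lfloor\log N/(2\theta)\rfloor&\text{for }\mathcal D_N.\end{cases}
$$

Then $d\theta^2\le c_1/2$, and $1\le d\le N^{2/3}$ for $N\ge N_0$.

*Step 1 (a packing of expanders).* Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of the nodes. Let $A$ be the sum of their permutation matrices and the transposes, so that $A\mathbf 1=2d\mathbf 1$. By [26, Theorem 24], there is an absolute constant $C_1$ such that

$$
\|A-2dJ\|\le C_1\sqrt d\tag{13}
$$

with probability at least $1-C/N$, uniformly in $d$.

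Fix a realization $A'$. Each of its rows has at most $2d$ nonzero entries. Suppose that $\|A-A'\|_F^2\le Nd/2$. The entries of $A$ outside the support of $A'$ are nonnegative integers, so they sum to at most $Nd/2$. Thus at least $Nd/2$ of the pairs $(i,u)$ satisfy $A'_{u,\pi_i(u)}>0$.

For one permutation and $m$ prescribed nodes $u$, this has probability at most $(2d)^m(N-m)!/N!\le(2ed/N)^m$. A union bound gives, for $N\ge N_0$,

$$
\Pr\big(\|A-A'\|_F^2\le Nd/2\big)\le2^{Nd}(2ed/N)^{Nd/2}\le e^{-Nd\log N/8}.
$$

Let $\mathcal F$ be a maximal family of realizations that satisfy (13) and have pairwise squared Frobenius distance greater than $Nd/2$. The corresponding balls cover the event (13). Hence $\log|\mathcal F|\ge Nd\log N/10$.

*Step 2 (the hypotheses).* For $A\in\mathcal F$, put $B=\theta(A-2dJ)$. Then $B\mathbf 1=0$, $\|B\|_F^2\le C_1^2Nd\theta^2$, and $\|B\|\le1/2$ if $c_1$ is small. In the three models, respectively, take

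$$
\Sigma_A=(P-B)^\dagger,\qquad\Sigma_A=(I+P-B)^{-1},\qquad\Sigma_A=e^{2d\theta}e^{-\theta(2dI-A)}.
$$

In the first two cases $2d\theta\le1$, so the off-diagonal entries $-(1-2d\theta)/N-\theta A_{uv}$ of $P-B$ are nonpositive. In the third case $2dI-A\in\mathcal L$. So $\Sigma_A$ belongs to the required class.

On $\mathbf 1^\perp$ we have $\Sigma_A=g(B)$, where $g(x)$ is $1/(1-x)$, $1/(2-x)$, or $e^x$. On $[-1/2,1/2]$, both $g$ and $g'$ lie between positive absolute constants. The eigenvalue along $\mathbf 1$ is $0$, $1$, or $e^{2d\theta}\le N$, and it does not depend on $A$. In all cases $\operatorname{tr}\Sigma_A\le3N$.

*Step 3 (separation).* Take any coupling of the laws given by distinct $A,A'\in\mathcal F$, and project it onto $\mathbf 1^\perp$ to obtain $(x,x')$. Then

$$
g(B)-g(B')=\mathbb E[(x-x')x^T]+\mathbb E[x'(x-x')^T].
$$

The covariances of $x$ and $x'$ have operator norm at most $2$. By Cauchy–Schwarz, each term on the right has Frobenius norm at most $(2\,\mathbb E\|x-x'\|_2^2)^{1/2}$. By (1), $\|g(B)-g(B')\|_F\ge c\|B-B'\|_F$. Hence

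$$
W_2^2(\Sigma_A,\Sigma_{A'})\ge cNd\theta^2 .
$$

*Step 4 (information).* Let $\Sigma_0$ equal $g(0)I$ on $\mathbf 1^\perp$ and agree with the $\Sigma_A$ along $\mathbf 1$. The Kullback–Leibler divergence of $n$ samples under $\Sigma_A$ from $n$ samples under $\Sigma_0$ is at most

$$
Cn\|B\|_F^2\le C'c_1^2Nd\log N .
$$

For small $c_1$ this is at most $\frac14\log|\mathcal F|$. By Fano's inequality [27], every test among the hypotheses errs with average probability at least $1/2$. By Step 3 and the triangle inequality, the minimax risk is at least $cd\theta^2$. This is at least $c'\theta$ for $\mathcal G_N$ and $\mathcal A_N$, and at least $c'\theta\log N$ for $\mathcal D_N$. $\square$

## Appendix C. Proof of Theorem IV.2

Let $s_{uv}=\|e_u-e_v\|_S^2$, and let $R_{uv}$ be the true effective resistances. Let $\hat w_{uv}$ and $\hat R_{uv}$ be the weights and effective resistances of the MLE. The MLE exists almost surely [6], [9], and it is the unique connected graph satisfying the optimality conditions

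$$
\hat R_{uv}\le s_{uv}\ \text{ for all }u\ne v,\qquad\text{with equality if }\hat w_{uv}>0.\tag{14}
$$

Let $\xi$ be standard normal, and define

$$
c_2=\tfrac18\,\mathbb E(\xi/2-300)_+,\qquad\beta=c_2/6400,\qquad k=\lfloor\beta\sqrt n\rfloor .
$$

We take $n$ large throughout. In Steps 1–3 we analyze the MLE on a *core tree* with $2k+3$ nodes. A center $z$ is joined to two hubs $a$ and $b$ by edges of weight $k$. Sets $\mathcal U$ and $\mathcal V$, each of $k$ leaves, are joined to $a$ and $b$ respectively by edges of weight $1$.

*Step 1 (coordinates and a good event).* Define the increments

$$
y_a=\sqrt k(x_a-x_z),\quad y_b=\sqrt k(x_b-x_z),\quad y_u=x_u-x_a\ (u\in\mathcal U),\quad y_v=x_v-x_b\ (v\in\mathcal V).
$$

They are independent standard normal variables. Let $I+\Xi$ be their sample covariance. With probability at least $0.9$, the following three statements hold.

(a) $\|\Xi\|_F\le10\beta$.

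(b) $s_{uv}\le(1+C\sqrt{\log n/n})R_{uv}$ for all pairs of core nodes.

(c) For all $\mathcal U'\subseteq\mathcal U$ and $\mathcal V'\subseteq\mathcal V$ of size at least $k/2$,

$$
\sum_{u\in\mathcal U',\,v\in\mathcal V'}(\sqrt n\,\Xi_{uv}-300)_+\ge c_2k^2 .
$$

Statement (a) fails with probability at most $0.05$, because $\mathbb E\|\Xi\|_F^2=(2k+2)(2k+3)/n\le5\beta^2$. Statement (b) follows from chi-square tail bounds and a union bound.

For (c), condition on the $n\times k$ matrix of increments indexed by $\mathcal V$. With probability tending to one, its singular values lie in $[\sqrt n/2,2\sqrt n]$. Each $\sqrt n\,\Xi_{uv}$ is then centered normal with variance at least $1/4$, so the sum has mean at least $2c_2k^2$. The sum is a $2k$-Lipschitz function of the increments indexed by $\mathcal U$. Gaussian concentration and a union bound show that (c) fails with conditional probability at most $4^ke^{-c_2^2k^2/8}$, which tends to zero.

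*Step 2 (a first bound on the MLE).* Define $\pi_{uv}$ by $x_u-x_v=\pi_{uv}^Ty$, and put

$$
I+\Theta=\sum_{\{u,v\}}\hat w_{uv}\pi_{uv}\pi_{uv}^T,\qquad Z=I+\Xi-(I+\Theta)^{-1}.
$$

Then $\hat R_{uv}=\pi_{uv}^T(I+\Theta)^{-1}\pi_{uv}$. Condition (14) says that $\pi_{uv}^TZ\pi_{uv}\ge0$, with equality if $\hat w_{uv}>0$. Hence $\langle Z,I+\Theta\rangle=0$. Applied to the tree edges, it shows that the diagonal of $Z$ is nonnegative. Therefore $\langle Z,\Theta\rangle\le0$, and

$$
\frac{\|\Theta\|_F^2}{1+\|\Theta\|_F}\le\langle I-(I+\Theta)^{-1},\Theta\rangle\le\|\Xi\|_F\|\Theta\|_F .
$$

Write $(I+\Theta)^{-1}=I-\Theta+Q$ with $Q=\Theta^2(I+\Theta)^{-1}$, so that $Z=\Xi+\Theta-Q$. Using (a) and $\beta\le1/100$, we get

$$
\|\Theta\|_F\le20\beta,\qquad\|Q\|_F\le800\beta^2,\qquad\|Z\|_F\le40\beta .
$$

*Step 3 (spurious edges between the two sides).* The indicator of $u\in\mathcal U$ has increment vector $e_u$. The indicator of $a$ has increment vector $q=\sqrt k\,e_a-\sum_{u\in\mathcal U}e_u$. Therefore $-\hat w_{ua}=e_u^T(I+\Theta)q$, and

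$$
\sum_{u\in\mathcal U}(1-\hat w_{ua})^2\le\|\Theta q\|_2^2\le800\beta^2k\le k/4 .
$$

So all but $k/4$ of the leaves $u\in\mathcal U$ have $\hat w_{ua}>0$, and hence $Z_{uu}=0$. The same holds for $\mathcal V$.

Put $h=(e_a-e_b)/\sqrt k$. Then $|h^TZh|\le80\beta/k$ and $\|Zh\|_2^2\le3200\beta^2/k$. Thus at most $k/4$ coordinates of $Zh$ exceed $120\beta/k$ in absolute value. Discard both kinds of exceptional leaves. This leaves sets $\mathcal U'$ and $\mathcal V'$ of size at least $k/2$.

For $u\in\mathcal U'$ and $v\in\mathcal V'$ we have $\pi_{uv}=e_u-e_v+h$. The inequality $\pi_{uv}^TZ\pi_{uv}\ge0$ gives

$$
Z_{uv}\le(Zh)_u-(Zh)_v+\tfrac12h^TZh\le280\beta/k\le300/\sqrt n .
$$

Only the pair $\{u,v\}$ contributes to $\Theta_{uv}$, so $\hat w_{uv}=-\Theta_{uv}=\Xi_{uv}-Q_{uv}-Z_{uv}$. Since $\hat w_{uv}\ge0$,

$$
\hat w_{uv}\ge(\Xi_{uv}-300/\sqrt n)_+-|Q_{uv}| .
$$

Every pair joining $\mathcal U\cup\{a\}$ to $\mathcal V\cup\{b\}$ contributes $-1/k$ times its weight to $\Theta_{ab}$, and no other pair contributes. By (c),

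$$
-\Theta_{ab}\ge\frac1k\sum_{u\in\mathcal U',\,v\in\mathcal V'}\hat w_{uv}\ge\frac{c_2k}{\sqrt n}-\|Q\|_F .
$$

Consequently,

$$
[(I+\Theta)^{-1}]_{ab}=-\Theta_{ab}+Q_{ab}\ge c_2\beta/2-1600\beta^2=c_2\beta/4 .
$$

By (14) and (b), the diagonal entries of $(I+\Theta)^{-1}$ at $a$ and $b$ are at most $1+o(1)$. Since $\pi_{ab}=h$ and $R_{ab}=2/k$, we conclude that

$$
\hat R_{ab}\le(1-c_3)R_{ab},\qquad c_3=c_2\beta/8.\tag{15}
$$

*Step 4 (a tree on $N$ nodes).* Split the remaining $N-2k-3$ nodes as evenly as possible, and attach the two halves to $a$ and $b$ by edges of weight $\Lambda$. Call a hub together with its new neighbors a *group*. Let $\bar u$ be the hub of the group containing $u$, and let $\bar u=u$ outside the groups. Fix the standardized increments and let $\Lambda\to\infty$. Then $s^\Lambda_{uv}\to s_{\bar u\bar v}$ and $R^\Lambda_{uv}\to R_{\bar u\bar v}$. We claim that also $\hat R^\Lambda_{uv}\to\hat R_{\bar u\bar v}$.

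Contract both groups in the $N$-node MLE. Identifying two nodes at effective resistance $\varrho$ decreases any other resistance by $\zeta^2/\varrho$, where $\zeta$ is the transfer resistance between the two pairs. The maximum principle gives $|\zeta|\le\varrho$, so the change is at most $\varrho$. By (14), the resistances within a group tend to zero. The contracted graph therefore satisfies the core conditions (14) up to errors that tend to zero.

The resistances of the contracted graph are bounded. Its weights are also bounded, because the weight of an edge times its effective resistance is at most one. Every limit point is thus a connected graph satisfying (14), and so equals the core MLE. This proves the claim.

Finally, use the identity $\operatorname{tr}L^\dagger=\frac1N\sum_{u<v}R_{uv}$ in the limit $\Lambda\to\infty$. At least $N^2/5$ pairs join the two groups, and each has resistance $2/k$. Pairs within a group contribute nothing. The other pairs contribute at most $4(2k+1)N\le12N^2/k$ to the sum. The pairs joining the groups therefore carry at least $1/31$ of the trace.

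By (14), (b), and (15), the limit of $\operatorname{tr}\hat L_{\rm ML}^\dagger/\operatorname{tr}L^\dagger$ is at most $1+C\sqrt{\log n/n}-c_3/31$ on the good event. For large $n$ and a sufficiently large finite $\Lambda$, the ratio is therefore at most $1-c_3/62$ with probability at least $3/4$. The theorem follows from $W_2(\Sigma,\Sigma')\ge|\sqrt{\operatorname{tr}\Sigma}-\sqrt{\operatorname{tr}\Sigma'}|$. $\square$

## References

[1] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Process. Mag.*, 2013.

[2] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, 2016.

[3] V. Kalofolias, "How to learn a graph from smooth signals," *AISTATS*, 2016.

[4] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, 2017.

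[5] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from filtered signals: Graph system and diffusion kernel identification," *IEEE Trans. Signal Inf. Process. Netw.*, 2019.

[6] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Minimax estimation of Laplacian constrained precision matrices," *AISTATS*, 2021.

[7] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020.

[8] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

[9] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," *AISTATS*, 2022.

[10] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models," arXiv:2606.16681, 2026.

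[11] C. Kjellson, C. Altafini, and E. Tegling, "Fast graph Laplacian estimation using effective resistance," arXiv:2609.23668, 2026.

[12] H. Petric Maretic, M. El Gheche, G. Chierchia, and P. Frossard, "GOT: An optimal transport framework for graph comparison," *NeurIPS*, 2019.

[13] I. Haasler and P. Frossard, "Bures–Wasserstein means of graphs," *AISTATS*, 2024.

[14] X. Zhang, Y. Xu, M. Shao, and Y. C. Eldar, "Wasserstein distributionally robust graph learning via algorithm unrolling," *IEEE Trans. Signal Process.*, 2025.

[15] T. T.-K. Lau and H. Liu, "Wasserstein distributionally robust optimization with Wasserstein barycenters," arXiv:2203.12136, 2022.

[16] C. Peng, Y. Xia, J. Zhong, and X. Shen, "Multi-source Wasserstein distributionally robust graph learning," arXiv:2608.19914, 2026.

[17] P. Zwiernik, "Entropic covariance models," arXiv:2306.03590, 2023.

[18] A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, "Sample-efficient learning of interacting quantum systems," *Nature Physics*, 2021.

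[19] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

[20] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, 2009.

[21] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, 2005.

[22] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897, 2016.

[23] J. G. Hoskins, C. Musco, C. Musco, and C. E. Tsourakakis, "Learning networks from random walk-based node similarities," arXiv:1801.07386, 2018.

[24] M. Agueh and G. Carlier, "Barycenters in the Wasserstein space," *SIAM J. Math. Anal.*, 2011.

[25] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme, "Gradient descent algorithms for Bures–Wasserstein barycenters," *COLT*, 2020.

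[26] I. Dumitriu, T. Johnson, S. Pal, and E. Paquette, "Functional limit theorems for random regular graphs," *Probab. Theory Related Fields*, 2013.

[27] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
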